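# The Privacy Cost of Resampling Outcomes from Their Own Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcomes of an experiment can be privatized by replacing each one, with probability $\lambda$, by a draw from a prior whose entries are at least $\gamma$. If the prior is public, the privacy loss is $\varepsilon^*=\log(1+\frac{1-\lambda}{\lambda\gamma})$. The Cluster-DP mechanism of Javanmard, Mirrokni and Pouget-Abadie learns the prior from each cluster and pays a surcharge, which they bound by $2/\gamma$ when no Laplace noise is added. We ask what a learned prior really costs, and find that the answer depends on how the replacements are drawn. For independent draws, the surcharge in a large cluster lies between $1/\gamma-1$ and $1/\gamma$. For draws without replacement, as in data swapping, there are two sharp thresholds in $\lambda$, separating losses of $O(1)$, $\log n+O(1)$ and $2\log n+O(1)$. For draws from a Bayesian posterior given the outcomes that were kept, the surcharge is zero. This holds for every cluster size and every model that respects the floor $\gamma$, even if the learned prior is published. It fails once the posterior is raised to any power above one.

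## 1. Introduction

Randomized response protects an outcome by sometimes reporting a random value in its place. If the random values follow the distribution of outcomes among similar units, the released data resemble the original data. But that distribution is itself computed from private outcomes, so each outcome now influences every row of the release.

Javanmard, Mirrokni and Pouget-Abadie (2025), henceforth JMP, account for this influence by adding $\min(1/\sigma,2/\gamma)$ to the privacy loss of their Cluster-DP mechanism. Here $\sigma$ scales the Laplace noise added to each cluster's histogram, and $\gamma$ is a floor on its entries. The second branch is intriguing, because it needs no noise and does not grow with the cluster. It is also large: at their default $\gamma=0.02$ it equals 100. We ask whether this cost is real, and whether it is caused by learning the prior or by the way one samples from it.

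**Motivating application.** As in JMP, a platform gives an advertiser one privatized row per user, and the advertiser analyzes segments that the platform does not know. The platform may want to draw replacements from a rich model, for example one that pools small regions or uses a social graph. Under composition, each such model needs a private fitting procedure and a share of the budget.

We show that the cost comes from the sampling rule.

1. *Posterior resampling has no surcharge* (Theorem 3.1). The curator deletes outcomes at random and imputes them jointly from a Bayesian model, given the remaining ones. This is as private as using a public prior, whether or not the model is correct. No higher power of the posterior has this property (Theorem 3.2).
2. *Independent resampling costs $1/\gamma$*, up to an additive 1 (Theorem 4.1). This halves JMP's bound and shows that little more can be gained.
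3. *Resampling without replacement has two phase transitions* (Theorem 4.2). Unless one outcome dominates, the first occurs when the probability of keeping a row reaches the frequency of the rarest outcome.

**Organization of the paper.** Section 2 gives the setting and the baselines. Section 3 presents posterior resampling with its privacy and variance guarantees. Section 4 determines the cost of the other two rules. All proofs are in the Appendix.

### 1.1 Related works

**Label privacy with learned priors.** Cluster-DP builds on Esfandiari et al. (2022), who pay for the prior by composition, as do Badanidiyuru et al. (2023). Ghazi et al. (2021) avoid paying by learning the prior from labels that are already privatized. Their method is locally private, so its squared error for a mean is of order at least $1/(n\varepsilon^2)$ (Duchi et al., 2018). Our mechanism learns from raw outcomes and reaches order $1/(n\varepsilon)$ when all outcome frequencies exceed a fixed floor.

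**Synthetic data and posterior sampling.** Posterior predictive imputation is classical (Rubin, 1987), and so is releasing data in which some values are imputed (Little, 1993). Resampling that preserves the histogram in expectation is known as invariant post-randomization (Gouweleeuw et al., 1998).

Privacy guarantees are known for fully synthetic samples (Machanavajjhala et al., 2008; Wasserman and Zhou, 2010) and for a posterior draw of a parameter (Dimitrakakis et al., 2014; Wang et al., 2015). Those results keep the training records hidden. We publish every training record, unchanged and in its own row, and know of no earlier guarantee for such a release. In general, imputation can multiply sensitivity by the number of imputed records (Das et al., 2022). The formula in Theorem 3.1(b) is the standard one for amplification by subsampling (Balle et al., 2018). What is new is that it holds for this release.

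**Data swapping.** Bailie, Gong and Meng (2025) prove that swapping is differentially private among datasets with the same invariants. For a fixed swap probability $\lambda$ and a large stratum of size $n$, their bound is $\log(n+1)+\log\frac{1-\lambda}{\lambda}$ per changed record. This gives $2\log n+O(1)$ for an exchange of two records, whatever the histogram. We find the true coefficient of $\log n$ as a function of $\lambda$ and the outcome frequencies.

## 2. Causal Objective, Privacy Setting, and Baselines

**Causal objective.** Cluster memberships and treatment assignments are public. Outcomes lie in a set $\mathcal Y\subset\mathbb R$ of size $K\ge2$. A *cell* consists of the units that share a cluster and a treatment arm. The stratified difference in means is a linear combination of cell totals, and its analogue for a segment combines weighted sums $\sum_i s_iy_i$ within cells. We therefore work with one cell of $n$ units and write $\hat p$ for its empirical distribution. Theorem 3.1 applies equally to the whole population.

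**Privacy setting.** Two outcome vectors are neighbors if they differ at one unit.

**Definition 2.1.** A mechanism $M$ is $(\varepsilon,\delta)$-label DP if $\mathbb P[M(y)\in O]\le e^\varepsilon\,\mathbb P[M(y')\in O]+\delta$ for all neighbors $y,y'$ and all events $O$. Its *privacy loss* is the least $\varepsilon$ for which this holds with $\delta=0$.

Throughout, $K$, $\lambda\in(0,1)$ and $\gamma\in(0,1/K)$ are fixed. Let $\Delta_\gamma$ be the set of distributions on $\mathcal Y$ whose entries are all at least $\gamma$, and put
$$\kappa=\frac{1-\lambda}{\lambda},\qquad \varepsilon^*=\log\Big(1+\frac\kappa\gamma\Big).$$

**The public-prior baseline.** Fix $q\in\Delta_\gamma$, with mean $\mu_q$ and variance $v_q$. Each unit independently reports $\tilde y_i=y_i$ with probability $1-\lambda$, and a draw from $q$ otherwise. The loss is at most $\varepsilon^*$, with equality if some entry of $q$ equals $\gamma$. The debiased outcome $\hat y_i=(\tilde y_i-\lambda\mu_q)/(1-\lambda)$, on which JMP's estimator is built, has mean $y_i$ and variance
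$$V_q(y_i)=\frac{\mathbb E(Y-y_i)^2}{\kappa}+\frac{\mathbb E(Y-Y')^2}{2\kappa^2},\tag{1}$$
where $Y,Y'$ are independent draws from $q$.

**Two noise-free baselines.** *Independent resampling* runs the same procedure with $q=F(y)$ for a deterministic rule $F$, and releases only $\tilde y$. Cluster-DP with $\sigma=0$ is the case
$$F_\ell(y)=\gamma+(1-K\gamma)\frac{(\hat p_\ell-\gamma)_+}{\sum_m(\hat p_m-\gamma)_+}.\tag{2}$$

*Swapping* puts each unit in a pool independently with probability $\lambda$, and permutes the pooled outcomes uniformly at random. It leaves the stratified estimator unchanged. It also reveals the histogram. For this mechanism only, we follow Bailie et al. in fixing the histogram, and call two vectors neighbors if they differ by exchanging two outcomes.

## 3. The Posterior-DP Mechanism

> **Algorithm 1 (Posterior-DP).** In each cell:
> 1. Put each unit in a secret set $A$ independently with probability $1-\lambda$.
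> 2. Draw $q$ from the density on $\Delta_\gamma$ proportional to $\prod_{i\in A}q(y_i)$.
> 3. Set $\tilde y_i=y_i$ for $i\in A$. Draw $\tilde y_i\sim q$ independently for $i\notin A$.
> 4. Release $\tilde y$ and $q$.

Step 2 draws from a truncated Dirichlet distribution. The same set $A$ determines both which outcomes train the prior and which are reported truthfully.

### 3.1 Privacy guarantees

We analyze a more general mechanism. Let $Q$ be a channel from $\mathcal Y$ to a finite set $\mathcal Z$. A *model* is a joint law $\pi$ of a parameter $\theta$ and a vector $Z\in\mathcal Z^n$, under which every value of $Z$ has positive probability. It may depend on any public information. Its *predictive laws* are the distributions $\pi(Z_i\in\cdot\mid Z_B=z_B)$ with $i\notin B$.

The *imputation mechanism* chooses $A$ as in Step 1 and draws $Z_i\sim Q(\cdot\mid y_i)$ independently for $i\in A$. It then draws $(\theta,Z_{A^c})$ from $\pi(\cdot\mid Z_A)$ and releases $(\theta,Z)$.

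**Theorem 3.1.** *Suppose that the one-unit mechanism $y\mapsto(1-\lambda)Q(\cdot\mid y)+\lambda m$ is $(\varepsilon,\delta)$-DP for every predictive law $m$. Then the imputation mechanism is $(\varepsilon,\delta)$-label DP. In particular:*

*(a) If $Q$ is the identity and all predictive laws lie in $\Delta_\gamma$, this holds for every $\varepsilon\ge0$ with $\delta=(1-\lambda-\lambda\gamma(e^\varepsilon-1))_+$. Hence Posterior-DP has privacy loss at most $\varepsilon^*$ for every $n$.*

*(b) Let $Q$ be $(\varepsilon_0,\delta_0)$-DP. Suppose that under $\pi$, the vector $Z$ is obtained by applying $Q$ independently to outcomes with some joint law. Then the guarantee holds with $\varepsilon=\log(1+(1-\lambda)(e^{\varepsilon_0}-1))$ and $\delta=(1-\lambda)\delta_0$.*

Part (a) is the guarantee in JMP's Theorem 3.1 with the term $\min(1/\sigma,2/\gamma)$ removed. The reason is the chain rule. A deleted outcome can be imputed first, and the model then reacts to the imputed value exactly as it would to a real one. The other rows do depend on unit $i$, but only through the value shown in row $i$.

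Part (a) covers every model in which outcomes are independent given $\theta$, with laws in $\Delta_\gamma$. The parameter may pool cells, encode a graph, or select a clustering from candidates built on public features.

One might suspect that any prior fitted to the kept outcomes would work. To test this, replace the density in Step 2 by one proportional to $\prod_{i\in A}q(y_i)^\beta$. Large $\beta$ approaches maximum likelihood.

**Theorem 3.2.** *Let $\beta>0$ and $\bar\gamma=1-(K-1)\gamma$. The privacy loss of the modified mechanism is at most*
$$\log\Big(1+\frac\kappa\gamma\Big(\frac{\bar\gamma}{\gamma}\Big)^{(\beta-1)_+}\Big),$$
*and converges to this value as $n\to\infty$. Both statements hold whether or not $q$ is released.*

Since $\bar\gamma>\gamma$, the surcharge vanishes for all $n$ exactly when $\beta\le1$.

### 3.2 Estimation and variance guarantees

Because $q$ is released, the advertiser can compute the debiased outcomes $\hat y_i$.

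**Theorem 3.3.** *Run Posterior-DP on fixed outcome vectors with $\hat p\to p$ as $n\to\infty$. Let $q^*$ maximize $\sum_\ell p_\ell\log q_\ell$ over $\Delta_\gamma$.*

*(a) Uniformly over weights $s\in[-1,1]^n$,*
$$\mathbb E\Big(\sum_i s_i(\hat y_i-y_i)\Big)^2=\sum_i s_i^2\,V_{q^*}(y_i)+o(n).$$

*(b) If $\min_\ell p_\ell>\gamma$, the error $D=\sum_i(\tilde y_i-y_i)$ of the uncorrected total satisfies*
$$\mathbb E D=O(1),\qquad \mathbb E D^2=\frac{2}{\kappa}\,n\,v_p+o(n).$$

By (a), every segment is estimated as accurately, to first order, as if $q^*$ had been public. Under the condition in (b), the debiased total has coefficient $2/\kappa+1/\kappa^2=(1-\lambda)^{-2}-1$, which is the factor multiplying cluster homogeneity in JMP's variance bound. The uncorrected total removes the quadratic term. Since $\kappa=\gamma(e^{\varepsilon^*}-1)$, its variance grows like $1/\varepsilon^*$ instead of $1/(\varepsilon^*)^2$.

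**Remark 3.4.** Formula (1) shows that, at a fixed $\varepsilon^*$, the debiased variance increases with the ratios $q_\ell/\gamma$. It is therefore smallest for the uniform prior with floor $1/K$. The benefit of a learned prior lies in analyses made without debiasing. For these, there is an exact identity when $y$ follows the model. The vectors $y$ and $\tilde y$ are then independent and identically distributed given $(A,y_A)$. Hence $\tilde y$ has the law of $y$, and for every statistic $T$,
$$\mathbb E\big(T(\tilde y)-T(y)\big)^2=2\,\mathbb E\operatorname{Var}\big(T(y)\mid A,y_A\big).$$
This is twice the least error of an analyst who is told which rows are real.

## 4. The Privacy Loss of the Noise-Free Baselines

Write $\varepsilon_n$ for the privacy loss in a cell of size $n$.

### 4.1 Independent resampling

**Theorem 4.1.** *For independent resampling:*

*(a) Rule (2) has $\varepsilon_n\le\varepsilon^*+1/\gamma$ for every $n$.*

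*(b) Every rule with $F(y)=\hat p$ whenever $\hat p\in\Delta_\gamma$, including (2), has $\liminf\varepsilon_n\ge\varepsilon^*+1/\gamma-1$.*

*(c) Every rule with $\|F(y)-\hat p\|_\infty\le\alpha$ for all $y$, where $0<\alpha<1/3$, has $\liminf\varepsilon_n\ge(\frac1{3\alpha}-1)\log2$.*

Part (c) shows that a different smoothing cannot remove the cost. Any accurate deterministic prior is expensive, whatever the value of $\lambda$.

### 4.2 Swapping

Number the outcomes $1,\dots,K$, and suppose their counts satisfy $n_\ell/n\to p_\ell$ with $0<p_1\le\dots\le p_K$. Define
$$X(t,p,u)=\tfrac12\Big(p-t+\sqrt{(p-t)^2+4tu}\Big).$$
For a set $L$ of outcomes, put $t_L=\max_{\ell\in L}p_\ell$ and $p(L)=\sum_{\ell\in L}p_\ell$. Put $u^L_m=\min(p_m,\,1-p(L)-p_m)$ for $m\notin L$, and $u^L_m=0$ for $m\in L$. The thresholds are
$$\kappa_L=\frac{t_L}{\sum_{m\notin L}X(t_L,p_m,u^L_m)}\in(0,\infty],\qquad \kappa_j=\min_{|L|=j}\kappa_L\quad(j=1,2).$$

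**Theorem 4.2.** *We have $\kappa_1\le\kappa_2$, and the following statements hold.*

*(a) The privacy loss of swapping satisfies*
$$\varepsilon_n=\begin{cases}O(1)&\text{if }\kappa<\kappa_1,\\ \log n+O(1)&\text{if }\kappa_1<\kappa<\kappa_2,\\ 2\log n+O(1)&\text{if }\kappa>\kappa_2.\end{cases}$$
*In the first case, $\varepsilon_n$ converges to the constant (7) given in the Appendix.*

*(b) The same three estimates hold for the variant of Bailie et al., which redraws a pool of size one and applies a uniformly random derangement to the pool.*

*(c) For every $\kappa$ and $\eta>0$ there is $c>0$ such that, for large $n$, swapping is $(\varepsilon,e^{-cn})$-DP with $\varepsilon=\log(1+\kappa/p_1)+\log(1+\kappa/p_2)+\eta$.*

For $u\le p$ we have $X(t,p,u)\le X(t,p,p)=p$, so the thresholds often simplify.

- If $2p_K\le1-p_1$, then $\kappa_1=p_1/(1-p_1)$. The first transition is at $1-\lambda=p_1$.
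- If $2p_K\le1-p_1-p_2$, then also $\kappa_2=p_2/(1-p_1-p_2)$.
- For binary outcomes, the first transition is at $1-\lambda=p_1/p_2$, and $\kappa_2=\infty$. Balanced binary cells have bounded loss at every swap rate.

To see the cause, suppose an adversary observes that almost no unit with outcome $\ell$ has changed. Either many such units entered the pool and happened to trade among themselves, or almost none entered. Past the threshold, the second explanation can dominate. A reported $\ell$ is then almost certainly real, which contributes $\log n$ to the loss. An exchange involves two outcomes, so this can happen twice.

### 4.3 Numerical illustration

The table evaluates the formulas above at JMP's values $K=12$, $\gamma=0.02$ and $\lambda=0.8$.

| Resampling rule | Privacy loss in a large cell |
|---|---|
| Public prior with smallest entry $\gamma$ | 2.6 |
| Cluster-DP with $\sigma=0$, JMP's bound | 102.6 |
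| Cluster-DP with $\sigma=0$, true value | 51.6 to 52.6 |
| Swapping, equally frequent outcomes (per exchange) | $2\log n+O(1)$ |
| Squared posterior ($\beta=2$) | 6.2 |
| Posterior-DP | 2.6 |

## 5. Conclusion

A prior learned from private outcomes need not consume any privacy budget. The noise-free surcharge of Cluster-DP is real, but it disappears when deleted outcomes are imputed jointly from the posterior.

The large losses in Section 4 concern pure privacy. For fixed $\delta>0$, Theorem 4.2(c) bounds the loss of swapping, and advanced composition makes the surcharge of rule (2) vanish as $n\to\infty$. Theorem 3.1 needs neither a positive $\delta$ nor large cells. We do not claim that Posterior-DP minimizes variance: paying for a Laplace histogram estimates the total of a large cell more accurately. We leave open the behavior of swapping exactly at its thresholds.

## A. Appendix

### A.1 Notation

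We write $|x|$ for the sum of the coordinates of a nonnegative vector, and $e_\ell$ for a coordinate vector. Where their numerical values are irrelevant, outcomes are named $1,\dots,K$. Constants $c>0$ do not depend on $n$.

### A.2 Proof of Theorem 3.1

Fix a unit $i$ and all outcomes except $y_i$. Put $B=A\setminus\{i\}$. The law of $(B,Z_B)$ does not depend on $y_i$, and the event $\{i\in A\}$ is independent of $(B,Z_B)$. Condition on $(B,Z_B)$ and let $m=\pi(Z_i\in\cdot\mid Z_B)$.

If $i\in A$, the mechanism draws $Z_i\sim Q(\cdot\mid y_i)$, and then draws $\theta$ and the remaining coordinates from $\pi(\cdot\mid Z_B,Z_i)$. If $i\notin A$, it draws all of these from $\pi(\cdot\mid Z_B)$. By the chain rule, this is the same as drawing $Z_i\sim m$ and then drawing the rest from $\pi(\cdot\mid Z_B,Z_i)$.

The output is therefore obtained by drawing $Z_i\sim(1-\lambda)Q(\cdot\mid y_i)+\lambda m$ and applying a kernel that depends neither on $y_i$ nor on whether $i\in A$. By post-processing, the $(\varepsilon,\delta)$ inequality holds conditionally. Averaging over $(B,Z_B)$ proves the main claim.

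(a) For an event $O\subseteq\mathcal Y$, the one-unit mechanism satisfies
$$\mathbb P_y(O)-e^\varepsilon\,\mathbb P_{y'}(O)\le(1-\lambda)\mathbf 1\{y\in O\}-\lambda(e^\varepsilon-1)m(O).$$
The right side is nonpositive if $y\notin O$. Otherwise $m(O)\ge\gamma$. This gives the stated $\delta$, which is zero at $\varepsilon^*$. Algorithm 1 is the case where $\theta=q$ is uniform on $\Delta_\gamma$ and the $Z_i$ are independent draws from $q$. Its predictive laws are posterior means of $q$, so they lie in the convex set $\Delta_\gamma$.

(b) Each predictive law $m$ is a mixture of the laws $Q(\cdot\mid y'')$. With $h=\min(Q(O\mid y'),m(O))$, it follows that
$$Q(O\mid y)\le e^{\varepsilon_0}h+\delta_0\le Q(O\mid y')+(e^{\varepsilon_0}-1)h+\delta_0.$$
Multiply by $1-\lambda$, add $\lambda m(O)$, and use $h\le\mathbb P_{y'}(O)$. ∎

### A.3 Proof of Theorem 3.2

Given a kept set $A$ on which $\tilde y$ agrees with $y$, the output $(q,\tilde y)$ has density
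$$G_A(q,\tilde y)=\frac{\prod_{j\in A}q(\tilde y_j)^\beta\prod_{j\notin A}q(\tilde y_j)}{\int_{\Delta_\gamma}\prod_{j\in A}r(\tilde y_j)^\beta\,dr}.$$
Fix $i$ and let $I=\{j\ne i:\tilde y_j=y_j\}$. The unconditional density is
$$\lambda^n\sum_{A\subseteq I}\kappa^{|A|}\big(G_A+\kappa\,\mathbf 1\{\tilde y_i=y_i\}\,G_{A\cup\{i\}}\big).\tag{3}$$
Let $\mathbb E_A$ denote expectation under the modified Step 2, and put $\ell=\tilde y_i$. Since $\gamma\le q_\ell\le\bar\gamma$,
$$\gamma^\beta\le\frac{G_{A\cup\{i\}}}{G_A}=\frac{q_\ell^{\beta-1}}{\mathbb E_A[q_\ell^\beta]}\le\frac1\gamma\Big(\frac{\bar\gamma}\gamma\Big)^{(\beta-1)_+}.\tag{4}$$
Only the indicator in (3) depends on $y_i$, so the upper bound follows.

For the lower bound it suffices to release $\tilde y$ alone, so we integrate out $q$. Let $y=(1,\dots,1)$, and let $y'$ change unit $n$ to outcome 2. Let $\tilde y$ equal 1 on the first $b$ units and 2 elsewhere. Take $b=n-1$ if $\beta\le1$, and $b=\lfloor\sqrt n\rfloor$ otherwise. By (3),
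$$\frac{\mathbb P(\tilde y\mid y')}{\mathbb P(\tilde y\mid y)}=1+\kappa\sum_{A\subseteq[b]}\omega(A)\,\frac{\mathbb E'_A[q_2^{\beta-1}]}{\mathbb E_A[q_2^\beta]}.$$
Here $\omega(A)\propto\kappa^{|A|}\int G_A\,dq$ is a probability distribution. The expectation $\mathbb E'_A$ uses the density on $\Delta_\gamma$ proportional to $q_1^{\beta|A|+b-|A|}q_2^{n-b}$.

By the lower bound in (4), under $\omega$ each unit of $[b]$ belongs to $A$ with conditional odds at least $\kappa\gamma^\beta$, given the others. Hence $|A|\to\infty$ in probability. The density proportional to $q_1^{\beta|A|}$ then concentrates at the vertex where $q_1=\bar\gamma$ and $q_2=\gamma$. Thus $\mathbb E_A[q_2^\beta]\to\gamma^\beta$ in probability.

If $\beta\le1$, the density of $\mathbb E'_A$ has exponent at least $\beta b$ on $q_1$ and exponent 1 on $q_2$. It concentrates at the same vertex, so the numerator tends to $\gamma^{\beta-1}$. If $\beta>1$, the density is proportional to $q_2^ne^{O(\sqrt n)}$. It concentrates where $q_2=\bar\gamma$, so the numerator tends to $\bar\gamma^{\beta-1}$. Both limits are uniform in $A$, and bounded convergence completes the proof. ∎

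### A.4 Proof of Theorem 3.3

Let $N_\ell$ count the kept units with outcome $\ell$, so that $N/n\to(1-\lambda)p$ in probability. The maximizer $q^*$ is unique: it must equal $\gamma$ where $p_\ell=0$, and the objective is strictly concave in the other coordinates. The density of $q$ is proportional to $\exp(\sum_\ell N_\ell\log q_\ell)$, and the logarithms are bounded on $\Delta_\gamma$. Hence $q\to q^*$ in probability.

(a) With $B_i=\mathbf 1\{i\in A\}$,
$$(1-\lambda)\sum_i s_i(\hat y_i-y_i)=\sum_i s_i(B_i-1+\lambda)(y_i-\mu_q)+\sum_i s_i(1-B_i)(\tilde y_i-\mu_q).$$
The second sum has mean zero given $(A,q)$, so it is orthogonal to the first. Its second moment is $\lambda v_{q^*}\sum_i s_i^2+o(n)$.

Replacing $\mu_q$ by $\mu_{q^*}$ changes the first sum by $(\mu_q-\mu_{q^*})\sum_i s_i(B_i-1+\lambda)$. The two factors have fourth moments $o(1)$ and $O(n^2)$, so the change has second moment $o(n)$. After the replacement, the first sum has second moment $\lambda(1-\lambda)\sum_i s_i^2(y_i-\mu_{q^*})^2$. Dividing by $(1-\lambda)^2$ and comparing with (1) proves (a).

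(b) Without truncation, $q$ would be $\mathrm{Dirichlet}(N+1)$, a normalized vector of independent Gamma variables. By binomial and Gamma Chernoff bounds, this vector lies in $\Delta_\gamma$ except with probability $O(e^{-cn})$. The truncated and untruncated mechanisms can thus be coupled to agree except with that probability. Since $D=O(n)$ always, we may drop the truncation. For the same reason, we may assume $m=|A|\ge(1-\lambda)n/2$.

Put $\bar q=(N+1)/(m+K)$. Let $\bar y_A$ and $\bar y$ be the mean outcomes in $A$ and in the cell. The Dirichlet-multinomial moment formulas give
$$\mathbb E[D\mid A]=n(\bar y_A-\bar y)+O(1),\qquad \operatorname{Var}(D\mid A)=(n-m)\frac{n+K}{m+K+1}\,v_{\bar q}.$$
Given $m$, the set $A$ is a simple random sample. So $\bar y_A-\bar y$ has mean zero and variance $(1/m-1/n)(v_p+o(1))$, which gives $\mathbb ED=O(1)$. Also $m/n\to1-\lambda$ and $\bar q\to p$ in probability. Each of $\mathbb E(\mathbb E[D\mid A]^2)$ and $\mathbb E\operatorname{Var}(D\mid A)$ is therefore $nv_p/\kappa+o(n)$. ∎

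### A.5 Proof of Theorem 4.1

(a) Put $x=(\hat p-\gamma)_+$, so that $|x|\ge1-K\gamma$. Move $\hat p$ with velocity $e_\ell-e_{\ell'}$. Almost everywhere along the path, $\dot x_\ell\in\{0,1\}$, $\dot x_{\ell'}\in\{0,-1\}$, and the other derivatives vanish. For any outcome $o$,
$$\Big(\frac{x_o}{|x|}\Big)'=\frac{\dot x_o(|x|-x_o)-x_o\sum_{m\ne o}\dot x_m}{|x|^2}$$
has absolute value at most $1/|x|$. Hence neighbors satisfy $\|F(y)-F(y')\|_\infty\le1/n$.

Each unchanged unit therefore contributes a likelihood ratio of at most $1+1/(n\gamma)$. The changed unit contributes at most $(1+\kappa/\gamma)(1+1/(n\gamma))$. The product is at most $e^{\varepsilon^*+1/\gamma}$.

(b) For large $n$, choose $y$ with $m=\lceil\gamma n\rceil$ ones and at least $\gamma n+1$ copies of every other outcome. Let $y'$ have one more 1. Both empirical distributions lie in $\Delta_\gamma$. The all-ones output has likelihood ratio at least
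$$\Big(1+\frac{\kappa n}{m}\Big)\Big(1+\frac1m\Big)^{n-m-1}\longrightarrow e^{\varepsilon^*+1/\gamma-1}.$$

(c) Start from a vector with no ones, and change $m=\lceil3\alpha n\rceil$ units to 1, one at a time. Then $F_1$ goes from at most $\alpha$ to at least $2\alpha$. Some step multiplies it by at least $2^{1/m}$, possibly by $\infty$. At that step, the all-ones output has likelihood ratio at least $2^{(n-m)/m}$. ∎

### A.6 Proof of Theorem 4.2

**The output law.** For $y$ and $\tilde y$ with the given histogram, let $d_\ell=\#\{i:\tilde y_i=\ell\ne y_i\}$. To produce $\tilde y$, the pool must contain every unit where $y$ and $\tilde y$ disagree. If it holds $k_\ell$ copies of each outcome $\ell$, the permutation produces $\tilde y$ with probability $\prod_\ell k_\ell!/|k|!$. Hence $\mathbb P(\tilde y\mid y)=(1-\lambda)^nS(d)$, where
$$S(d)=\sum_{k:\ d_\ell\le k_\ell\le n_\ell}W_d(k),\qquad W_d(k)=\frac{\kappa^{-|k|}}{|k|!}\prod_\ell\binom{n_\ell-d_\ell}{k_\ell-d_\ell}k_\ell!.$$
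We use this definition for all integer vectors with $0\le d_\ell\le n_\ell$. Let $\mathbb E_d$ denote expectation under the weights $W_d/S(d)$. For $d_\ell\ge1$, Pascal's identity gives
$$R_\ell(d):=\frac{S(d-e_\ell)}{S(d)}=1+\kappa\,\mathbb E_d\Big[\frac{|k|}{k_\ell}\Big]\in[1,\,1+\kappa n].\tag{5}$$
We will also use
$$\frac{W_d(k+e_\ell)}{W_d(k)}=\frac{(n_\ell-k_\ell)(k_\ell+1)}{\kappa\,(|k|+1)\,(k_\ell+1-d_\ell)}.\tag{6}$$

**The most likely pool.** For scalars $t>0$ and $0\le u\le p$, the number $X(t,p,u)$ is the largest root of $x(p-x)=t(x-u)$. It lies in $[u,p]$, is nonincreasing in $t$, and is nondecreasing in $u$.

For a vector $0\le u\le p$, let $t(u)$ be the unique positive solution of
$$t=\kappa\sum_\ell X(t,p_\ell,u_\ell),$$
and put $x_\ell(u)=X(t(u),p_\ell,u_\ell)$. These functions are continuous, and $t(u)$ is nondecreasing in each coordinate. Moreover, $x_\ell(u)=0$ exactly when $u_\ell=0$ and $t(u)\ge p_\ell$. The following lemma is proved in Section A.7.

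**Lemma A.1.** *Suppose $d/n\to u$ and $d_\ell\ge1$.*

*(i) If $x_\ell(u)>0$, then $R_\ell(d)\to1+t(u)/x_\ell(u)$.*

*(ii) If $d_\ell=1$ and $t(u)>p_\ell$, then $R_\ell(d)\ge cn$ for large $n$.*

**The thresholds.** The disagreeing units carry the same multiset of outcomes under $y$ and $\tilde y$. So a vector $d$ arises from some pair $(y,\tilde y)$ exactly when $2\max_\ell d_\ell\le|d|$. For sufficiency, sort these units by outcome and shift them cyclically by $\max_\ell d_\ell$.

Let $U=\{0\le u\le p:2\max_\ell u_\ell\le|u|\}$. The vector $u^L$ belongs to $U$, and it dominates every member of $U$ that vanishes on $L$. The function $t-\kappa\sum_mX(t,p_m,u^L_m)$ is strictly increasing. Evaluating it at $t_L$ shows that $t(u^L)-t_L$ has the same sign as $\kappa-\kappa_L$. Therefore some $u\in U$ has $x(u)=0$ on all of $L$ if and only if $\kappa\ge\kappa_L$. In particular, $\kappa_1\le\kappa_2$.

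**Upper bounds in (a).** Exchanging outcomes $\ell\ne\ell'$ in $y$ changes $d_\ell$ and $d_{\ell'}$ by at most one each, and fixes the other coordinates. By (5), every likelihood ratio is at most a product of at most one factor $R_\ell$ and at most one factor $R_{\ell'}$. Their arguments are within $O(1)$ of $d$.

Take any sequence of neighbors and outputs. Pass to a subsequence on which $\ell,\ell'$ are constant and $d/n\to u\in U$. If $\kappa<\kappa_1$, no coordinate of $x(u)$ vanishes. If $\kappa<\kappa_2$, at most one does. Lemma A.1(i) and (5) give the three upper bounds. When $\kappa<\kappa_1$, they also show that $\limsup\varepsilon_n$ is at most
$$\max_{u\in U,\ \ell\ne\ell'}\ \log\Big[\Big(1+\frac{t(u)}{x_\ell(u)}\Big)\Big(1+\frac{t(u)}{x_{\ell'}(u)}\Big)\Big].\tag{7}$$

**Lower bounds in (a).** Fix $u\in U$ and $\ell\ne\ell'$. Set $d_m=\min(\lfloor nu_m\rfloor,n_m-1)$. If the largest coordinate exceeds the sum of the others, reduce it to that sum. Then $d/n\to u$, and $d$ arises from some pair $(y,\tilde y)$.

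In $y$, exchange two units that agree with $\tilde y$ and have outcomes $\ell$ and $\ell'$. The likelihood ratio is
$$\frac{S(d)}{S(d+e_\ell+e_{\ell'})}=R_\ell(d+e_\ell)\,R_{\ell'}(d+e_\ell+e_{\ell'}).$$
If $\kappa<\kappa_1$, Lemma A.1(i) shows that (7) is attained in the limit. If $\kappa>\kappa_j$, choose $L$ of size $j$ with $\kappa>\kappa_L$. Take $u=u^L$ and $\{\ell,\ell'\}\supseteq L$. By Lemma A.1(ii), $j$ of the two factors are at least $cn$, and any other factor is at least 1. This proves (a).

**Proof of (b).** A permutation of the pool that produces $\tilde y$ consists of one bijection for each outcome $\ell$. That bijection is between two sets of size $k_\ell$ with $k_\ell-d_\ell$ common elements.

At least a third of the permutations of $r\ne1$ objects are derangements. So between $k_\ell!/3$ and $k_\ell!$ of these bijections have no fixed point, unless $(d_\ell,k_\ell)=(0,1)$, in which case none does. The derangement variant thus changes each term of $S(d)$ by a bounded factor, apart from deleting these exceptional terms. Pools of size one are among the exceptional terms, and redrawing them changes only a normalization that does not depend on $y$.

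By (6), raising an exceptional coordinate from 1 to 2 multiplies the weight by at least $(n_\ell-1)/(\kappa n)\ge c$. Raising all exceptional coordinates maps deleted terms to surviving terms, and is at most $2^K$-to-one. The output probabilities of the two variants therefore agree within constant factors, and their losses differ by $O(1)$.

**Proof of (c).** The pool counts are binomial. Given the pool, the number of pooled units with outcome $\ell$ that receive $\ell$ again is hypergeometric. By Hoeffding's inequalities, $d/n$ lies in any fixed neighborhood of $u^\circ=(\lambda p_\ell(1-p_\ell))_\ell$, except with probability $e^{-cn}$ for large $n$.

Substitution gives $t(u^\circ)=1-\lambda$ and $x(u^\circ)=\lambda p$, so $1+t/x_\ell=1+\kappa/p_\ell$. Take the neighborhood small. By continuity and the subsequence argument above, all outputs in it have likelihood ratio at most $e^\varepsilon$ for large $n$. The remaining outputs account for $\delta=e^{-cn}$. ∎

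### A.7 Proof of Lemma A.1

By Stirling's formula, $\log W_d(k)$ equals a term that does not depend on $k$, plus $n\Phi(k/n)+O(\log n)$. Here
$$\Phi(x)=\sum_m\big[x_m\log x_m-(x_m-u_m)\log(x_m-u_m)-(p_m-x_m)\log(p_m-x_m)\big]-|x|\log(\kappa|x|),$$
evaluated with $u_m=d_m/n$ and $p_m=n_m/n$. This function is jointly continuous in $(x,u,p)$ on $\{0\le u\le x\le p\}$.

Now take $u$ and $p$ to be their limits. The $m$th bracket has second derivative
$$\frac1{x_m}-\frac1{x_m-u_m}-\frac1{p_m-x_m}<0,$$
and the last term is concave. So $\Phi$ has a unique maximizer on the box $u\le x\le p$. Its partial derivatives are
$$\partial_m\Phi=\log\frac{x_m(p_m-x_m)}{\kappa|x|\,(x_m-u_m)},$$
where $x_m$ cancels if $u_m=0$. At $x(u)$ we have $\kappa|x|=t(u)$. Coordinates with $u_m=p_m$ are fixed. In every other coordinate the derivative is zero, unless $x_m(u)=0$, when it equals $\log(p_m/t(u))\le0$. Hence the maximizer is $x(u)$.

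There are only polynomially many vectors $k$, and admissible points $k/n$ approach $x(u)$. Under the weights $W_d$, the vector $k/n$ therefore lies in any fixed neighborhood of $x(u)$, except with probability $e^{-cn}$ for large $n$. Since $|k|/k_\ell\le n$, equation (5) gives (i).

For (ii), we have $x_\ell(u)=0$. So $r=|k|-k_\ell$ satisfies $\kappa r/n\to t(u)$ in probability. Fix $\rho\in(p_\ell/t(u),1)$. With probability tending to one, $n_\ell\le\rho\kappa r$. Condition on values of the other coordinates for which this holds. Since $d_\ell=1$, equation (6) gives
$$\frac{W_d(k+e_\ell)}{W_d(k)}\le\rho\,\frac{k_\ell+1}{k_\ell}.$$
The weight of $k_\ell=j$ is thus at most $j\rho^{j-1}$ times the weight of $k_\ell=1$. So $k_\ell=1$ has conditional probability at least $(1-\rho)^2$. On that event, $\kappa|k|/k_\ell\ge\kappa r\ge n_\ell$. Equation (5) now gives $R_\ell(d)\ge cn$. ∎
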